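# Exact Conditions and Exponential Rates for the Convergence of Nested Sampling

Claude

*Autonomous unpublished manuscript*

**Summary**

Evans (2007) proved that the nested sampling sum, with $N$ live points and $m$ iterations, converges in probability for every continuous integrand on $[0,1]$ as $N\to\infty$ and $m/N\to\infty$. We keep his setting of exact constrained sampling and deterministic weights, and give a necessary and sufficient condition for this conclusion among all nonnegative integrable functions. For an integrable likelihood the condition is an integral test, and there is a dichotomy. If the test fails, the untruncated sum is almost surely infinite for every $N$. If it holds, error probabilities are exponentially small in $N$ and obey a large deviation principle. These last two conclusions also hold for every bounded Borel integrand.

*Keywords and Phrases:* Nested sampling; convergence in probability; integral test; concentration; large deviations.

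## 1. INTRODUCTION

Theorem 1 of Evans (2007) establishes convergence of the nested sampling algorithm of Skilling (2006). It requires a continuous, and hence bounded, integrand and it gives no rate. We consider two questions about this theorem: for which integrands is it true, and how small is the probability of a given error?

Section 2 fixes the setting and reviews earlier work. Section 3 answers both questions for integrable likelihoods and for bounded Borel integrands. For a likelihood, convergence in probability already forces exponentially fast convergence. Section 4 answers the first question for all nonnegative integrable functions. It also shows that a run length with $m/N\to\infty$ works for every integrable function exactly when $m=O(N^2)$. Throughout, the constrained draws are exact and the weights are those used by Evans.

## 2. WHAT IS KNOWN ABOUT CONVERGENCE?

Let $\Pi$ be a prior, $L$ a likelihood and $\Psi(l)=\Pi(L>l)$. The evidence is $\int_0^1\Psi^{-1}(\psi)\,d\psi$, where the generalized inverse $\Psi^{-1}$ is nonnegative and decreasing. We use "decreasing" and "increasing" in the weak sense. If ties are broken by independent random labels, the likelihood values discarded by the algorithm are jointly distributed as the $\Psi^{-1}(\psi_i)$. Here $\psi_i$ is the product of the first $i$ terms of an i.i.d. Beta$(N,1)$ sequence.

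For an integrable Borel function $g:(0,1]\to\mathbb R$ we therefore study

$$S_{m,N}(g)=\sum_{i=1}^m w_i\,g(\psi_i),\qquad w_i=e^{-i/N}-e^{-(i+1)/N}. \tag{1}$$

We call $g$ *admissible* if $S_{m,N}(g)\to\int_0^1 g$ in probability as $N\to\infty$, for every choice of integers $m=m(N)$ with $m/N\to\infty$. Evans proved that continuous functions on $[0,1]$ are admissible. He suggested that Riemann integrable functions are too, and asked about the rate.

Chopin and Robert (2010) obtained a central limit theorem for a run stopped at a fixed prior mass $\epsilon$, when $\Psi^{-1}$ is twice continuously differentiable on $[\epsilon,1]$. Further convergence and variance calculations appear in Skilling (2009) and Keeton (2011). The Poisson representation that we use is developed in Guyader, Hengartner and Matzner-Løber (2011), Huber and Schott (2011) and Walter (2017). Walter allows unbounded likelihoods. He shows that the modified weights $N^{-1}(1-1/N)^{i-1}$ make the untruncated sum unbiased, with finite variance when $L$ has a moment of order $1+1/N$. Bréhier (2015) proved a large deviation principle for the related splitting estimator of a single probability, which corresponds to $g=1_{(0,a)}$. Inexact constrained sampling is a separate problem, for which see Salomone et al. (2018) and Buchner (2026).

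We know of no earlier characterization of the admissible functions, nor of a large deviation principle for (1) with a general integrand. Our integral test has the form of Kolmogorov's test for upper functions, in the version used for weighted empirical processes by O'Reilly (1974) and Csörgő et al. (1986). The geometric blocking used below is standard in that subject.

## 3. LIKELIHOODS AND BOUNDED INTEGRANDS

The depths $T_i=-\ln\psi_i$ form a Poisson process $\mathcal T$ of rate $N$. Put

$$\Lambda_N(t)=N^{-1}\#\{i:T_i\le t\},\qquad X(t)=t-\Lambda_N(t),\qquad \nu_N=\sum_i w_i\delta_{T_i}.$$

Write $\rho=e^{-1/N}$, $h(t)=g(e^{-t})$ and $f(t)=e^{-t}h(t)$. Then $\int_0^\infty f=\int_0^1g$, we have $1-1/(2N)\le N(1-\rho)\le1$, and

$$w_i\,g(\psi_i)=(1-\rho)f(T_i)e^{X(T_i)},\qquad \nu_N(t,\infty)=\rho\, e^{X(t)-t}. \tag{2}$$

We need some standard Poisson facts. Mecke's formula (Last and Penrose, 2017) states that $E\sum_iG(T_i,\mathcal T)=N\int_0^\infty E\,G(t,\mathcal T\cup\{t\})\,dt$ for measurable $G\ge0$. Doob's inequality for the exponential martingales gives, for $x\ge0$,

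$$P\Big(\sup_{s\le t}X(s)\ge x\Big)\le e^{-Nx^2/(2t)},\qquad P\Big(\sup_{s\le t}|X(s)|\ge x\Big)\le 2e^{-Nx^2/(2t+2x)}. \tag{3}$$

In the other direction, for each $\eta>0$ there are $c,\delta>0$ such that

$$P(X(t)\ge x)\ge c\,e^{-(1+\eta)Nx^2/(2t)}\qquad\text{when } Nt\ge1/\delta,\ \ 0\le x\le\delta t. \tag{4}$$

To see this, put $\mu=Nt$ and $\ell(x)=x\ln x-x+1$. By Stirling's formula the Poisson$(\mu)$ probability of $i\ge1$ is at least $e^{-\mu\ell(i/\mu)}/(e\sqrt i)$. Sum over the integers in $[\mu-Nx-\sqrt\mu,\ \mu-Nx]$ and use $\ell(1-s)\sim s^2/2$ as $s\to0$. Taking $x=0$ in (4), and using $P(X(t)\ge0)\ge e^{-Nt}$ when $Nt<1/\delta$, we get an absolute constant $p>0$ with $P(X(t)\ge0)\ge p$ for all $N$ and $t$.

For $g$ with $\|g\|_1=\int_0^1|g|>0$ define

$$F(t)=\frac1{\|g\|_1}\int_0^{e^{-t}}|g(\psi)|\,d\psi,\qquad \varphi(t)=-\ln F(t).$$

For a likelihood, $F(t)$ is the posterior probability of the highest-likelihood set of prior mass $e^{-t}$. With $\inf\emptyset=\infty$, put

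$$N_*=\inf\Big\{y>0:\ \int_1^\infty\exp\Big(-\frac{y\,\varphi(t)^2}{2t}\Big)\frac{dt}t<\infty\Big\}. \tag{5}$$

Our integral test is the condition $N_*<\infty$. Since $\varphi$ is increasing, splitting the integral at the powers of any $r>1$ gives

$$\sum_{k\ge1} e^{-y\varphi(r^k)^2/(2r^{k-1})}<\infty\ \text{ if } y>N_*,\qquad \sum_{k\ge1} e^{-y\varphi(r^k)^2/(2r^{k+1})}=\infty\ \text{ if } 0<y<N_*. \tag{6}$$

For the rest of this section, $\bar g:(0,1]\to[0,\infty)$ is decreasing with $0<\|\bar g\|_1<\infty$, and $F,\varphi,N_*$ are computed from $\bar g$. We write $\bar h(t)=\bar g(e^{-t})$ and $\bar f(t)=e^{-t}\bar h(t)$. In the proofs we rescale so that $\|\bar g\|_1=1$. Then $\bar f=-F'$ almost everywhere, and monotonicity of $\bar g$ gives $\bar f\le F$ and $\varphi(t)\le t$.

**Lemma 1** *Suppose $\|\bar g\|_1=1$ and $T\ge0$.*

*(i) Let $0\le a<1$ and $b\ge0$. If a measure $\nu$ satisfies $\nu(t,\infty)\le e^{b+a\varphi(t)-t}$ for all $t\ge T$, then*
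$$\int_{(T,\infty)}\bar h\,d\nu\le e^bF(T)^{1-a}/(1-a).$$

*(ii) There is a variable $V_T$, depending only on the points of $\mathcal T$ after $T$, such that $P(V_T\ge p/2)\ge p/2$ and*
$$\int_{(T,\infty)}\bar h\,d\nu_N\ge\rho\,e^{X(T)-\varphi(T)}V_T.$$

*Proof.* For $l\ge0$ the set $A_l=\{t>T:\bar h(t)>l\}$ is a half-line with left endpoint $s_l$, where $s_l=\infty$ if it is empty. For any finite measure $\nu$ we have $\int_{(T,\infty)}\bar h\,d\nu=\int_0^\infty\nu(A_l)\,dl$. Put

$$G(l)=\int_l^\infty e^{-s_y}\,dy=\int_T^\infty(\bar h(t)-l)_+\,e^{-t}\,dt.$$

Then $G(0)=F(T)$, and $0<G(l)\le F(s_l)$ when $s_l<\infty$. In (i), continuity of $F$ gives, whether or not $A_l$ contains its endpoint,

$$\nu(A_l)\le e^{b-s_l}F(s_l)^{-a}\le e^{b-s_l}G(l)^{-a}.$$

Since $G'(l)=-e^{-s_l}$ almost everywhere, integration over $l$ proves (i).

For (ii) take $V_T=F(T)^{-1}\int_{\{l:\,s_l<\infty\}}e^{-s_l}1\{X(s_l)\ge X(T)\}\,dl$. The inequality follows from (2). Also $0\le V_T\le1$ and $EV_T\ge p$, which gives the probability bound. □

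The next lemma is a form of the Feller–Chung lemma (see Chow and Teicher, 1997).

**Lemma 2** *Let $W_k\ge0$ be random variables and let $C_k$ be events with $P(C_k)\ge q$. Suppose that every $C_k$ is independent of $(W_j)_{j\le k}$, or that every $C_k$ is independent of $(W_j)_{j\ge k}$. Then*
$$E\min\Big(1,\sum_kW_k1_{C_k}\Big)\ge q\,E\min\Big(1,\sum_kW_k\Big).$$
*If $W_k=1_{A_k}$, it follows that $P(A_k\cap C_k\text{ i.o.})\ge q\,P(A_k\text{ i.o.})$.*

*Proof.* By monotone convergence we may take finitely many indices. Reversing their order if necessary, we may assume the first case. Put $\Delta_k=\min(1,\sum_{j\le k}W_j)-\min(1,\sum_{j<k}W_j)$. Then $0\le\Delta_k\le W_k$ and $\sum\Delta_k\le1$, so $\min(1,\sum W_k1_{C_k})\ge\sum\Delta_k1_{C_k}$. Taking expectations proves the inequality. For the last assertion, apply it to the indices $k\ge k_0$ and let $k_0\to\infty$. □

**Theorem 1** *Let $\bar g\ge0$ be decreasing with $0<\|\bar g\|_1<\infty$.*

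*(a) The sum $S_{\infty,N}(\bar g)$ is almost surely finite if $N>N_*$ and almost surely infinite if $N<N_*$.*

*(b) Suppose $N_*<\infty$. There are $c,C>0$, depending only on $\bar g$, such that for every Borel $g$ with $|g|\le\bar g$, every $N\ge1$ and every $\epsilon\in(0,1]$,*

$$P\left(\Big|S_{m,N}(g)-\int_0^1g\Big|>\|\bar g\|_1\Big\{\epsilon+2F\Big(\frac m{2N}\Big)^{3/4}\Big\}\ \text{ for some } m\ge N\right)\le Ce^{-cN\epsilon^2}.$$

*Proof.* (a) Let $N>N_*$. Choose $0<a<1<r$ with $Na^2/r^2>N_*$. By (3) and (6), the probabilities of the events $\{\sup_{t\le r^{k+1}}X(t)\ge a\varphi(r^k)\}$ are summable. Hence, almost surely, $X(t)\le a\varphi(t)$ for all large $t$. Finiteness follows from (2) and Lemma 1(i).

Now let $N<y<N_*$. Choose $r>1$, $\eta>0$ and an integer $j\ge1$ with $(1+\eta)N/(1-r^{-j})\le y/r$. The second series in (6) diverges along one residue class modulo $j$. This gives a geometric sequence $\tau_k$, of ratio $r^j$, with

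$$\sum_k\exp\Big(-\frac{(1+\eta)N\varphi(\tau_k)^2}{2(\tau_k-\tau_{k-1})}\Big)=\infty.$$

With $\delta$ as in (4), the terms for which $\varphi(\tau_k)>\delta(\tau_k-\tau_{k-1})$ have a finite sum. So (4) and the second Borel–Cantelli lemma show that the independent events $A_k=\{X(\tau_k)-X(\tau_{k-1})\ge\varphi(\tau_k)\}$ occur infinitely often, almost surely.

The event $\{X(\tau_{k-1})\ge0\}$ is independent of $A_k,A_{k+1},\ldots$ jointly. By Lemma 2, the events $A_k'=\{X(\tau_k)\ge\varphi(\tau_k)\}$ therefore occur infinitely often with probability at least $p$. Next, $\{V_{\tau_k}\ge p/2\}$ is independent of $(A'_i)_{i\le k}$. Lemmas 2 and 1(ii) now show that, with probability at least $p^2/2$,

$$\sum_{T_i>\tau_k}w_i\,\bar g(\psi_i)\ge\rho p/2\quad\text{for infinitely many }k.$$

On this event the series diverges. Changing the points in a bounded interval alters finitely many terms and multiplies all later terms by one positive constant. Divergence is thus a tail event for the increments of $\mathcal T$, and so it has probability one.

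(b) Put $b_k=\varphi(2^k)^2/2^k$ and fix $y_0>N_*$. By (6) we have $C_0=\sum_{k\ge1}e^{-y_0b_k}<\infty$. Therefore $b_k\to\infty$, $\varphi(t)^2/t\to\infty$, and

$$\sum_{k\ge k_0}e^{-yb_k}\le C_0\exp\Big(-(y-y_0)\inf_{k\ge k_0}b_k\Big)\qquad(y\ge y_0,\ k_0\ge1). \tag{7}$$

For $0<\epsilon\le1/4$ let $\mathcal E$ be the event that $|X(t)|\le\epsilon(1+\varphi(t))$ for all $t$. Choose $k_0$ with $b_k\ge1$ for $k\ge k_0$. Apply (3) on $[0,2^{k_0}]$ with $x=\epsilon$, and on each later dyadic interval with $x=\epsilon\varphi(2^k)\le2^k$. This gives

$$P(\mathcal E^c)\le2e^{-N\epsilon^2/2^{k_0+2}}+2\sum_{k\ge k_0}e^{-N\epsilon^2b_k/6}.$$

By (7), $P(\mathcal E^c)\le Ce^{-cN\epsilon^2}$ when $N\epsilon^2\ge6y_0$. Increasing $C$ makes this true in all cases.

Define the predictable process $K(t)=f(t)\min\{e^{X(t-)},e^{1/4}F(t)^{-1/4}\}$, and put $M=\int_0^\infty K(t)\,(d\Lambda_N(t)-dt)$. Since $|f|\le\bar f\le F$, we have

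$$|K|\le2,\qquad \int_0^\infty|K|\,dt\le2,\qquad \int_0^\infty K^2\,dt\le e^{1/2}\int_0^\infty\bar fF^{1/2}\,dt\le2.$$

A martingale starting at zero, with jumps bounded by $u$ and predictable variation bounded by $v$, ever exceeds $\epsilon$ in absolute value with probability at most $2\exp\{-\epsilon^2/(2v+2u\epsilon)\}$ (van de Geer, 1995). Here $u=v=2/N$, so $P(|M|>\epsilon)\le2e^{-N\epsilon^2/5}$.

On $\mathcal E$ the series $S_{\infty,N}(g)$ converges absolutely by Lemma 1(i), and (2) gives

$$S_{\infty,N}(g)=N\rho(1-\rho)\Big(\int_0^\infty fe^{X}\,dt+M\Big).$$

On the same event,

$$\Big|\int_0^\infty f\,(e^X-1)\,dt\Big|\le\int_0^\infty\bar f\,(e^\epsilon F^{-\epsilon}-1)\,dt=\frac{e^\epsilon}{1-\epsilon}-1\le3\epsilon.$$

As $1-2/N\le N\rho(1-\rho)\le1$, we obtain $|S_{\infty,N}(g)-\int_0^1 g|\le4\epsilon+2/N$ on $\mathcal E\cap\{|M|\le\epsilon\}$.

It remains to truncate. For $m\ge N$ put $T=m/(2N)$. On $\mathcal E$ we have $\Lambda_N(T)\le T+(1+T)/4\le m/N$, so $T_i>T$ for all $i>m$. Lemma 1(i) with $a=b=1/4$ then gives $|S_{\infty,N}(g)-S_{m,N}(g)|\le2F(T)^{3/4}$.

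We may assume $2/N\le\epsilon$, because otherwise $N\epsilon^2\le1$ and the probability bound is trivial for large $C$. Replacing $\epsilon$ by $\epsilon/5$ completes the proof. □

**Corollary 1** *Let $g\ge0$ be decreasing with $0<\|g\|_1<\infty$, as is $\Psi^{-1}$ whenever the evidence is finite and positive. The following are equivalent.*

*(i) $N_*<\infty$.*

*(ii) $P(S_{\infty,N}(g)<\infty)>0$ for some $N$.*

*(iii) $g$ is admissible.*

*(iv) $\limsup_N N^{-1}\ln P(|S_{m,N}(g)-\int_0^1g|>\epsilon)<0$ for every $\epsilon>0$, whenever $m/N\to\infty$.*

*Proof.* Theorem 1(b) shows that (i) implies (iv), and (iv) implies (iii). If (ii) fails, we can choose $m(N)\ge N^2$ with $P(S_{m,N}(g)>N)\ge1/2$, so (iii) fails. Theorem 1(a) shows that (ii) implies (i). □

When $\bar g$ is constant we have $F(t)=e^{-t}$ and $N_*=0$. So Theorem 1(b) holds with absolute constants for all bounded Borel functions, which covers the continuous functions of Evans's theorem. A Riemann integrable function agrees almost everywhere with a bounded Borel function, so the extension he suggested is covered too. By the Borel–Cantelli lemma, convergence under Theorem 1(b) is almost sure when $m/N\to\infty$, however the runs for different $N$ are coupled.

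The test asks for less than any moment of order above one. We have $\|g\|_1F(t)\le e^{-t/2}+\int_{|g|>e^{t/2}}|g|$. It follows that $N_*<\infty$ if, for some $c>0$,

$$\int_{|g|>16}|g|\exp\Big(c\sqrt{\ln|g|\cdot\ln\ln\ln|g|}\Big)\,d\psi<\infty,$$

because $\varphi(t)^2/t$ then eventually exceeds a positive multiple of $\ln\ln t$. By contrast, averaging $L$ over $N$ prior draws has exponentially small error probabilities only if $L$ has an exponential moment.

The test can nevertheless fail. For $\phi(t)=t^\alpha$ with $0<\alpha<1$, or $\phi(t)=\sqrt{2t\ln\ln t/\kappa}$ with $\kappa>0$, the function $h(t)=\phi'(t)e^{t-\phi(t)}$ is eventually increasing. Making it constant on an initial interval gives a decreasing $g$ for which $\varphi-\phi$ is eventually constant. In the first family, $N_*=0$ for $\alpha>1/2$ and $N_*=\infty$ for $\alpha\le1/2$, although $\int g\ln_+g<\infty$ in both cases. Thus finite Kullback–Leibler information does not imply admissibility. In the second family $N_*=\kappa$, so every critical value occurs.

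We now identify the exponential rate. For Borel $\lambda:(0,\infty)\to[0,\infty)$ put $\Lambda(t)=\int_0^t\lambda$ and $J(\lambda)=\int_0^\infty\ell(\lambda(t))\,dt$. When $J(\lambda)<\infty$, put

$$\Phi(\lambda)=\int_0^\infty g(e^{-t})\,\lambda(t)\,e^{-\Lambda(t)}\,dt.$$

Absolute convergence of this integral is part of the next proof. The proof follows the method of exponential approximation in Dembo and Zeitouni (1998, Section 4.2).

**Theorem 2** *Let $g$ be Borel with $|g|\le\bar g$, where $\bar g$ is as in Theorem 1 and $N_*<\infty$. Put $I(z)=\inf\{J(\lambda):\Phi(\lambda)=z\}$. Then $I$ has compact level sets and vanishes only at $\int_0^1g$. If $m/N\to\infty$, then for open $O$ and closed $A$ in $\mathbb R$,*

$$\liminf_{N\to\infty}\frac1N\ln P(S_{m,N}(g)\in O)\ge-\inf_OI,\qquad\limsup_{N\to\infty}\frac1N\ln P(S_{m,N}(g)\in A)\le-\inf_AI.$$

*Proof.* Give $\mathcal L_a=\{\lambda:J(\lambda)\le a\}$ the topology generated by the maps $\lambda\mapsto\int v\lambda\,dt$, for bounded Borel $v$ of bounded support. The set $\mathcal L_a$ is convex, closed in $L^1_{\rm loc}[0,\infty)$ by Fatou's lemma, and uniformly integrable on bounded intervals. It is therefore compact, by the Dunford–Pettis theorem.

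Let $v$ be a finite vector of such functions. Then $\int v\,d\Lambda_N$ is distributed as a mean of $N$ i.i.d. vectors with cumulant generating function $\beta\mapsto\int(e^{\beta\cdot v}-1)\,dt$. The function $I_v(x)=\inf\{J(\lambda):\int v\lambda\,dt=x\}$ is convex and has compact level sets. Its convex conjugate is

$$\sup_\lambda\int\{(\beta\cdot v)\lambda-\ell(\lambda)\}\,dt=\int(e^{\beta\cdot v}-1)\,dt.$$

By convex duality and Cramér's theorem, $\int v\,d\Lambda_N$ obeys the large deviation principle with rate $I_v$.

Call a functional $\Phi'$ of a measure $\mu$ *elementary* if it is a continuous function of some such vector $\int v\,d\mu$. We identify $\lambda$ with the measure $\lambda\,dt$. By contraction, $\Phi'(d\Lambda_N)$ obeys the principle with rate $\inf\{J(\lambda):\Phi'(\lambda)=z\}$. We claim that for all $a,\delta>0$ there is an elementary $\Phi'$ with

$$\sup_{\mathcal L_a}|\Phi-\Phi'|\le\delta,\qquad\limsup_N\frac1N\ln P\big(|S_{m,N}(g)-\Phi'(d\Lambda_N)|>\delta\big)\le-a. \tag{8}$$

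Choose $T=2^{k_0}$ so large that $2F(T)^{1/2}\le\delta/2$ and $\varphi(t)^2\ge16at$ for $t\ge T$. Since $\ell(x)\ge(1-x)^2/2$ on $[0,1]$, the Cauchy–Schwarz inequality gives

$$t-\Lambda(t)\le\sqrt{2at}\le\varphi(t)/2\qquad(\lambda\in\mathcal L_a,\ t\ge T).$$

By Lemma 1(i), $\int_T^\infty|h|\lambda e^{-\Lambda}\,dt\le\delta/2$ on $\mathcal L_a$. In the same way $\int_{(T,\infty)}|h|\,d\nu_N\le\delta/2$, unless $X(t)>\varphi(t)/2$ for some $t\ge T$. By (3) and (7), this exception has probability at most $\sum_{k\ge k_0}e^{-Nb_k/16}=O(e^{-aN})$.

Next choose $B>T$ with $T\ell(B/T)>a$, and $\eta>0$ with $\bar h(T)B\eta\le\delta/4$. Then choose an integer $q$ so large that $s=T/q$ satisfies $s<\eta$ and $s\ell(\eta/s)>a$. Define the elementary functional

$$\Phi'(\mu)=\sum_{j=1}^q e^{-\mu(0,(j-1)s]}\int_{((j-1)s,\,js]}h\,d\mu.$$

Consider the conditions $\mu(0,T]\le B$ and $\max_j\mu((j-1)s,js]\le\eta$. They hold throughout $\mathcal L_a$ by Jensen's inequality. By the Poisson Chernoff bound, they hold for $\mu=d\Lambda_N$ except with probability at most $(q+1)e^{-aN}$. Under these conditions,

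$$\Big|\int_0^Th\lambda e^{-\Lambda}\,dt-\Phi'(\lambda)\Big|\le\bar h(T)B\eta,\qquad\Big|\int_{(0,T]}h\,d\nu_N-\Phi'(d\Lambda_N)\Big|\le\bar h(T)B\Big(\eta+\frac1N\Big),$$

where we used $d\nu_N=N(1-\rho)e^{-\Lambda_N}d\Lambda_N$. Once $m/N\ge B$, the first condition also ensures that every point in $(0,T]$ appears in $S_{m,N}(g)$. This proves (8).

By (8), $\Phi$ is continuous on each $\mathcal L_a$. Hence $\{I\le a\}=\Phi(\mathcal L_a)$ is compact. Since $J$ vanishes only at $\lambda\equiv1$, the only zero of $I$ is $\int_0^1g$.

For the lower bound, take $\lambda$ with $J(\lambda)<\infty$ and $z=\Phi(\lambda)\in O$. Choose $\delta$ with $(z-3\delta,z+3\delta)\subset O$, and apply (8) with $a=J(\lambda)+1$. The event $|\Phi'(d\Lambda_N)-z|<2\delta$ has probability at least $e^{-N(J(\lambda)+o(1))}$, and the exceptional event in (8) is negligible beside it. Optimizing over $\lambda$ gives the bound.

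For the upper bound, let $0<a<\inf_AI$. The compact set $\Phi(\mathcal L_a)$ is at distance more than $2\delta$ from $A$, for some $\delta>0$. With $\Phi'$ from (8), the set $\Phi'(\mathcal L_a)$ misses the closed $\delta$-neighbourhood of $A$. The upper bound for $\Phi'(d\Lambda_N)$, together with (8), gives $\limsup N^{-1}\ln P(S_{m,N}(g)\in A)\le-a$. Now let $a$ increase to $\inf_AI$. □

For $g=1_{(0,e^{-t})}$ with $t>0$, Jensen's inequality gives $I(z)=t\,\ell(-t^{-1}\ln z)$ for $0<z\le1$. This is the rate found by Bréhier (2015). For a likelihood, Corollary 1 shows that the hypothesis of Theorem 2 cannot be weakened, since the conclusion implies admissibility.

## 4. GENERAL INTEGRANDS

An integrable function need not have an integrable decreasing bound. It may have tall, narrow spikes that a given run is unlikely to hit, and the exact condition must allow for these. We first dispose of depths of order $N$. Put $U_N(\tau;g)=\sum_{T_i\le\tau}w_i\,g(\psi_i)$.

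**Lemma 3** *If $g$ is integrable, $\tau_N\to\infty$ and $\tau_N=O(N)$, then $U_N(\tau_N;g)\to\int_0^1g$ in probability.*

*Proof.* For bounded $g$ this follows from Theorem 1(b), because the omitted weights total at most $e^{-\Lambda_N(\tau_N)}$. In general, Mecke's formula gives

$$E\,U_N(\tau;|g|)=N\rho(1-\rho)\int_0^\tau|h(t)|e^{-N(1-\rho)t}\,dt\le e^{\tau/(2N)}\|g\|_1.$$

Apply this bound to $g1\{|g|>B\}$ and let $B\to\infty$. □

Let $B_k=(4^k,4^{k+1}]$. Recalling that $f(t)=e^{-t}g(e^{-t})$, define

$$H_{n,k}(x)=\min\Big\{1,\int_{B_k}\min\big(4^n,e^x|f(t)|\big)\,dt\Big\},\qquad D_n=\sum_{k\ge n}\sum_{j\ge1}e^{-j^2}H_{n,k}(j2^{k-n}).$$

Here $4^n$ plays the role of $N$, and $2^{k-n}$ is the scale of $X$ on $B_k$.

**Theorem 3** *A nonnegative integrable $g$ is admissible if and only if $D_n\to0$. For an integrable $g$ of arbitrary sign, $D_n\to0$ is sufficient. The condition $D_n\to0$ holds whenever $N_*$, computed from $g$ itself, is finite.*

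*Proof.* Put $Y_k=\sum_{T_i\in B_k}w_i|g(\psi_i)|$.

Suppose first that $D_n\to0$. For large $N$ define $n$ by $4^{n+2}\le N<4^{n+3}$. For $k\ge n$ and $j\ge1$ put

$$E_{kj}=\Big\{\sup_{t\le4^{k+1}}X(t)\ge(j-1)2^{k-n}\Big\},\qquad v_{kj}(t)=1_{B_k}(t)\min\big\{1,\ N^{-1}e^{j2^{k-n}}|f(t)|\big\}.$$

By (3), $P(E_{kj})\le e^{-2(j-1)^2}\le e^{2-j^2}$. Using (2) and the largest $j$ for which $E_{kj}$ occurs, we get

$$\min(1,Y_k)\le\sum_{j\ge1}1_{E_{kj}}\min\Big\{1,\sum_iv_{kj}(T_i)\Big\}.$$

Adding a point to $\mathcal T$ can only decrease $X$. Mecke's formula therefore gives $E\{1_{E_{kj}}\sum_iv_{kj}(T_i)\}\le P(E_{kj})\,N\int v_{kj}$. So the $j$-th term above has expectation at most

$$P(E_{kj})\min\Big\{1,N\int v_{kj}\Big\}\le64\,e^{2-j^2}H_{n,k}(j2^{k-n}).$$

Summing, $E\min(1,\sum_{k\ge n}Y_k)\le64e^2D_n\to0$.

Now let $m/N\to\infty$ and put $\tau=\min\{m/(2N),4^n\}$. With probability tending to one we have $T_m>\tau$, and then

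$$|S_{m,N}(g)-U_N(\tau;g)|\le U_N(4^n;|g|)-U_N(\tau;|g|)+\sum_{k\ge n}Y_k.$$

Lemma 3 shows that $g$ is admissible.

Conversely, suppose that $g\ge0$ is admissible. Then $P(S_{\infty,N}(g)>\int_0^1g+\epsilon)\to0$ for each $\epsilon>0$, since for each $N$ some finite $m\ge N^2$ attains at least half of this probability. Take $N=4^{n-1}$. Subtracting $U_N(4^n;g)$ and using Lemma 3, we find that $\sum_{k\ge n}Y_k\to0$ in probability.

By (2), the variable $W_k=e^{-X(4^{k-1})}Y_k$ depends only on the points in $(4^{k-1},4^{k+1}]$. Lemma 2, with $C_k=\{X(4^{k-1})\ge0\}$, shows that $\sum_{k\ge n}W_k\to0$ in probability. The $W_k$ of each parity are independent, so $\prod Ee^{-W_k}\to1$ over each parity. Hence $\sum_{k\ge n}E(1-e^{-W_k})\to0$, and so

$$\sum_{k\ge n}E\min(1,W_k)\to0. \tag{9}$$

We bound the terms of (9) from below. Condition on $\xi=X(4^k)-X(4^{k-1})$, which is independent of the points in $B_k$. Put

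$$\mu=\min\Big\{1,\int_{B_k}\min(N,e^\xi f)\,dt\Big\}\ge\tfrac14H_{n,k}(\xi).$$

Let $v=\gamma\,1_{B_k}\min(1,e^\xi f/N)$, with $\gamma\in(0,1]$ chosen so that $N\int v=\mu$, and put

$$Q=\sum_iv(T_i)\,1\{X(T_i-)\ge X(4^k)\}.$$

By (2), $W_k\ge Q/(2e)$. Mecke's formula gives $E(Q\mid\xi)\ge p\mu$ and $E(Q^2\mid\xi)\le\mu+\mu^2\le2\mu$. Since $\min(1,Q)\ge pQ-p^2Q^2/4$, we get $E\{\min(1,Q)\mid\xi\}\ge p^2\mu/2$. Therefore

$$E\min(1,W_k)\ge\frac{p^2}{16e}\,E\,H_{n,k}(\xi).$$

For large $n$, all $k\ge n$ and $1\le j\le2^k$, we may apply (4) with $\eta=1$, $t=3\cdot4^{k-1}$ and $x=j2^{k-n}$. It gives $P(\xi\ge j2^{k-n})\ge ce^{-j^2/3}$. As $H_{n,k}$ is increasing,

$$e^{-j^2}H_{n,k}(j2^{k-n})\le Ce^{-2j^2/3}\,E\min(1,W_k)$$

for an absolute constant $C$. By (9), the terms of $D_n$ with $j\le2^k$ have a sum tending to zero. The others total at most $\sum_{k\ge n}\sum_{j>2^k}e^{-j^2}$, which also tends to zero. Thus $D_n\to0$.

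Finally suppose $N_*<\infty$, and put $u_k=\varphi(4^k)/2^k$. By (6), $\sum_ke^{-yu_k^2}<\infty$ for some $y>0$, and in particular $u_k\to\infty$. We have $H_{n,k}(x)\le\min\{1,\|g\|_1e^{x-2^ku_k}\}$. Splitting the sum over $j$ at $2^{n-1}u_k$ gives

$$D_n\le\sum_{k\ge n}\Big\{\|g\|_1e^{-2^{k-1}u_k}+2e^{-4^{n-1}u_k^2}\Big\}\to0.\qquad\square$$

Admissibility allows $m$ to grow arbitrarily fast. We can instead fix the run length and ask when no condition beyond integrability is needed.

**Theorem 4** *Let $m=m(N)$ satisfy $m/N\to\infty$. Then $S_{m,N}(g)\to\int_0^1g$ in probability for every integrable $g$ if and only if $m=O(N^2)$. If $m/N^2$ is unbounded, convergence fails for some nonnegative decreasing integrable $g$.*

*Proof.* With probability tending to one, $m/(2N)<T_m<2m/N$, and then

$$|S_{m,N}(g)-U_N(m/(2N);g)|\le U_N(2m/N;|g|)-U_N(m/(2N);|g|).$$

If $m=O(N^2)$, Lemma 3 gives the convergence.

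Otherwise choose $N_1<N_2<\cdots$ with $\tau_k=m(N_k)/(2N_k)\ge k^2N_k$. The function

$$g(\psi)=\sum_{k\ge1}2^{-k}e^{\tau_k}1\{\psi<e^{-\tau_k}\}$$

is finite and decreasing on $(0,1]$, and has integral one. For $N=N_k$, equation (2) gives $S_{m,N}(g)\ge\rho\,2^{-k}(e^{X(\tau_k)}-e^{-\tau_k})$. By (4), $P(X(\tau_k)\ge k)$ is bounded away from zero for large $k$. Since $2^{-k}e^k\to\infty$, the estimates are not bounded in probability. □

These results have some limits. Theorem 1(a) does not decide the case $N=N_*$, the constants in Theorem 1(b) depend on $\bar g$, and for integrands that change sign Theorem 3 gives only a sufficient condition. The divergence in Theorem 1(a) is a property of the weights in (1), since the weights of Walter (2017) give a finite sum for every integrable likelihood. For the weights in (1) and exact sampling, Corollary 1 and Theorem 3 determine all the likelihoods, and all the nonnegative integrable functions, for which the conclusion of Evans's theorem holds.
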